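# Sharp Cost Recovery in Multi-Period Inventory Centralization Games with Concave Ordering Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang proved that the newsvendor game with concave ordering cost has a non-empty core. We determine what becomes of this theorem when the retailers can reorder as information arrives. Our model has one shared stock, a finite horizon, arbitrarily correlated demands, lost sales and zero lead time, and all costs other than ordering are linear. The core is non-empty if all concave ordering costs occur before any new information arrives and later ordering costs are linear. Otherwise it can be empty. With concave ordering cost in every period and free disposal, some stable allocation always recovers a fraction $1-1/e$ of the total cost, and this fraction is best possible. We also find the best possible fraction for every bound on the ratio of disposal cost to purchase price. For subadditive ordering costs with free disposal, it is $1/2$. On an explicit scenario tree with piecewise linear concave costs, the allocation can be computed by linear programming.

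**Key Words:** Inventory Centralization, Cooperative Game, Approximate Core, Stochastic Lot-Sizing.

## 1 Introduction

Suppose that several retailers sell one product out of a common stock. By acting together they pool their demand risk, and their larger orders earn quantity discounts. The arrangement lasts only if its cost can be divided so that no group of retailers would rather operate alone. The divisions with this property form the core of a cooperative game.

Chen and Zhang [6, Theorem 6] showed that the core is non-empty when retailers with identical cost parameters place a single order, at a concave cost, before demand is observed. In most partnerships, however, orders are placed repeatedly, and each one responds to what has been learned since the last.

In this paper, we study the game in which quantity discounts, random demand and repeated ordering are all present. Its core may be empty. We therefore ask what fraction of the total cost can always be charged to the retailers without driving any group away.

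### 1.1 Closely related research

For linear ordering cost, non-emptiness of the core of newsvendor games was established by Hartman et al. [12], Müller et al. [14] and Özen et al. [16], in increasing generality. Chen and Zhang [6] derived these results from duality, following Owen [15]. Duality also handles multistage linear models; see Toriello and Uhan [19].

Two lines of work allow quantity discounts. The first has random demand and a single order. It includes [6] and the extension by Chen [5] to general quantity discounts and price-dependent demand. The second has many periods and deterministic demand. Van den Heuvel et al. [20] and Chen and Zhang [7] show that these economic lot-sizing games have non-empty cores, and [7] allows concave costs and backlogging. We consider neither pricing nor backlogging.

Du et al. [8] characterize exact and approximate cores for a broad class of nonlinear games through the gap of a relaxation, as Goemans and Skutella [9] did for the core of facility location games. Such characterizations leave the gap to be bounded in each model. We know of no earlier constant bound for stochastic multi-period inventory games with fixed or concave ordering costs and arbitrary demands.

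### 1.2 Our results and approach

All results concern the single-stock, lost-sales model of Subsection 2.2. The retailers may have different penalty and shipping costs, and the costs may be random.

- The core is non-empty if the first order carries a general quantity discount and later ordering costs are linear. It is also non-empty if ordering costs are concave during an initial phase in which nothing new is learned, and linear afterwards (Theorem 1). This contains the non-emptiness statement of [6, Theorem 6].

- Our main result allows concave ordering cost in every period. Suppose that getting rid of a unit costs at most $\rho$ times a lower bound on the unit purchase price. Then a stable allocation recovers the fraction $\beta(\rho)$ of the total cost, where $\beta(\rho)\in(0,1)$ solves
$$(1+\rho)\ln\frac1{1-\beta}=1+\rho\beta \tag{1}$$
(Theorem 2). For instance, $\beta(0)=1-1/e$ and $\beta(1)\approx0.536$. The fraction does not depend on the horizon, the number of retailers or the demand distribution. It is best possible for every $\rho\ge0$, already with two periods (Theorem 3).

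- For subadditive ordering costs, such as truckload tariffs, the best fraction under free disposal is $1/2$ (Theorem 4).

- On an explicit scenario tree with piecewise linear concave costs, the allocation of Theorem 2 can be found in polynomial time (Theorem 5).

Our approach is to convert a weighted combination of the coalitions' policies into one policy for the grand coalition. The combination satisfies, scenario by scenario, the facility location constraints of Krarup and Bilde [13]. Relaxations of this kind were used for stochastic lot-sizing by Ahmed et al. [1]; see also Guan et al. [11]. We summarize the combination by a random stock level $Z$, and we keep the actual stock distributed as $Z/U$ for an independent uniform variable $U$. The main step shows that a randomized $(s,S)$ rule maintains this distribution while ordering rarely.

Several ingredients have precedents. Scaling by a uniform random threshold is familiar from facility location [18]. Byrka and Srinivasan [3] use online rounding to avoid a loss in each stage of a stochastic covering problem. Section 5 adapts list scheduling [10] and the bucketing argument for knapsack covers [4]. The Appendix uses a form of reservoir sampling [21].

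Section 2 describes the model. Section 3 develops the relaxation and proves the results on the exact core. Sections 4 and 5 treat concave and subadditive costs. Section 6 deals with computation, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Cooperative Games

Let $N=\{1,\dots,n\}$ be the set of retailers, and let $C(S)$ be the cost of coalition $S\subseteq N$. For $l\in\mathbb R^N$, write $l(S)=\sum_{j\in S}l_j$.

**Definition 1.** *A vector $l$ is stable if $l(S)\le C(S)$ for all $S\subseteq N$. The $\beta$-core consists of the stable vectors with $l(N)\ge\beta C(N)$. The core is the $1$-core.*

Weights $\lambda_S\ge0$ are called balanced if $\sum_{S\ni j}\lambda_S=1$ for every $j$. As observed by Bondareva [2] and Shapley [17], linear programming duality gives
$$\max\{l(N): l\text{ stable}\}=\min\Big\{\sum_S\lambda_SC(S):\lambda\text{ balanced}\Big\}. \tag{2}$$

### 2.2 The Inventory Model

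There are $T$ periods, and information is described by a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ on an arbitrary probability space. We write $\mathrm E_\omega$ for expectation on this space. The data of period $t$ are non-negative and $\mathcal F_t$-measurable. They are:

- the demand $d_{jt}$, unit shipping cost $r_{jt}$ and unit lost-sales penalty $p_{jt}$ of each retailer $j$;
- the unit holding cost $h_t$ and unit scrapping cost $q_t$;
- the ordering cost function $c_t(\cdot)$, which is jointly measurable and has $c_t(0)=0$.

We assume that $\mathrm E_\omega[p_{jt}d_{jt}]<\infty$.

In period $t$, knowing $\mathcal F_t$, coalition $S$ orders $x_t\ge0$ units, which arrive at once. It then sells $s_{jt}\in[0,d_{jt}]$ units at each $j\in S$, scraps $u_t\ge0$ units, and carries
$$I_t=I_{t-1}+x_t-\sum_{j\in S}s_{jt}-u_t\ge0$$
units forward. We require $I_0=I_T=0$. The cost $C(S)$ is the infimum, over such policies, of
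$$\mathrm E_\omega\sum_{t=1}^T\Big[c_t(x_t)+h_tI_t+q_tu_t+\sum_{j\in S}\big(r_{jt}s_{jt}+p_{jt}(d_{jt}-s_{jt})\big)\Big]. \tag{3}$$

Ordering may be forbidden in some periods fixed in advance. Assumptions on $c_t$ then refer only to the other periods. Scrapping may be forbidden before period $T$ by setting $q_t=\infty$, with $0\cdot\infty=0$. We speak of *free disposal* when every $q_t$ is zero.

**Remark 1.** The newsvendor game of [6] is obtained with $T=2$ and trivial $\mathcal F_1$. Period 1 has no demand, scrapping or holding cost. Period 2 has no ordering or shipping cost, a common penalty $p$, and leftover cost $q_2=h$.

**Remark 2.** A policy may use a random seed that is independent of the data. This does not change $C(S)$. Indeed, by Fubini's theorem, some value of the seed gives an almost surely feasible policy whose cost is at most the average.

## 3 Inventory Games with Early Quantity Discounts

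### 3.1 A relaxation of the inventory problem

We index demands by $i=(j,t)$ and put $t(i)=t$. For a set $A$ of demands, let $d(A)=\sum_{i\in A}d_i$.

A *fractional plan* has finitely many *lots*. Lot $k$ belongs to a fixed ordering period $t(k)$. It has a weight $z_k\ge0$, a size $y_k\ge0$ and a volume $X_k=z_ky_k$. The plan also specifies $s_i\in[0,d_i]$ and $u_t,I_t\ge0$. All these quantities are adapted, and
$$I_t=I_{t-1}+\sum_{t(k)=t}X_k-\sum_{t(i)=t}s_i-u_t,\qquad I_0=I_T=0. \tag{4}$$
Finally, for almost every $\omega$ there must be flows $f_{ki}\ge0$, defined for $t(k)\le t(i)$, such that
$$\sum_kf_{ki}=s_i,\qquad f_{ki}\le z_kd_i,\qquad\sum_if_{ki}\le X_k,\qquad\sum_{t(k)\le t<t(i)}f_{ki}\le I_t. \tag{5}$$
The flows need not be adapted. The cost of the plan is (3) for $S=N$, with $c_t(x_t)$ replaced by $\sum_{t(k)=t}z_kc_t(y_k)$.

**Lemma 1.** *Given balanced weights and a policy for each coalition, there is a fractional plan whose cost is the weighted sum of the policies' costs. If each such plan yields a policy for $N$ costing at most $1/\beta$ times as much, then the $\beta$-core is non-empty.*

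*Proof.* For each $S$ and each ordering period $t$, create a lot of weight $\lambda_S$ whose size is the order of $S$ in period $t$. Let sales, scrap and stock be the weighted sums of those of the coalitions. Then (4) holds. Since the weights are balanced, $s_i\le d_i$ and the cost is as claimed.

Let each coalition use its stock first in, first out. Define $f_{ki}$ as $\lambda_S$ times the amount of the corresponding order that serves demand $i$. This amount is at most $d_i$, and (5) follows. For the last statement, apply this construction to nearly optimal policies and use (2). □

### 3.2 The stock profile of a plan

In the constructions below, $\omega$ is fixed, and $\mathrm P$ and $\mathrm E$ refer to the random seed.

The *profile* of a finitely supported random variable $Z\ge0$ is $G(a)=\mathrm E\min(Z,a)$, for $a\ge0$. Its right derivative is $\mathrm P(Z>a)$, and $G(\infty)=\mathrm EZ$. Profiles are exactly the concave, piecewise linear, eventually constant functions with $G(0)=0$ and $G(a)\le a$.

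We process a plan in time order. Within period $t$, we take the lots one at a time, then the demands one at a time, and then the scrap. Lots of volume zero are skipped. Starting from $G=0$, each operation replaces $G$ by $\tilde G$, where
$$\tilde G(a)=\begin{cases}\min\{a,\;G(a)+\min(X_k,z_ka)\}&\text{for lot }k,\\ \min\{G(a),\;G(a+d_i)-s_i\}&\text{for demand }i,\\ \min\{G(a),\;I_t\}&\text{for the scrap.}\end{cases} \tag{6}$$
For a set $A$ of unprocessed demands, let $f(A)$ be the total flow into $A$ from processed lots.

**Lemma 2.** *At every step, $G$ is the profile of a variable $Z$ whose mean is the current stock of the plan, and*
$$G(d(A))\ge f(A)\quad\text{for every set $A$ of unprocessed demands.} \tag{7}$$
*Moreover:*

*(i) At a lot, the new variable $\tilde Z$ is stochastically larger than $Z$.*

*(ii) At a demand or at the scrap, we can take $\tilde Z=Z-\sigma$, where $\sigma\in[0,Z]$ is a function of $Z$. At demand $i$, we have $\sigma\le d_i$ and $\mathrm E\sigma=s_i$. At the scrap, $\mathrm E\sigma=u_t$.*

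*Proof.* We use induction on the operations.

*Lot.* Put $g(a)=\min(X_k,z_ka)$. The function $\tilde G$ has all the properties of a profile, and $\tilde G(\infty)=G(\infty)+X_k$. Let
$$m=\max\{a\ge0:G(a)+g(a)\ge a\}. \tag{8}$$
By concavity, $\tilde G(a)=a$ on $[0,m]$ and $\tilde G=G+g$ on $[m,\infty)$. Comparing right derivatives gives (i). By (5), $f(A)$ increases by at most $g(d(A))$ and never exceeds $d(A)$. Hence (7) is preserved.

*Demand.* Write $d=d_i$ and $s=s_i$. All lots that serve $i$ have been processed, so (7) gives $G(d)\ge s$. The function $G(a+d)-G(a)$ is continuous and non-increasing, starts at $G(d)$, and eventually vanishes. It therefore equals $s$ at some point $b\ge0$.

Set $\sigma=\min\{d,(Z-b)^+\}$, so that $\mathrm E\sigma=s$. Then
$$\min(Z-\sigma,a)=\begin{cases}\min(Z,a)&\text{if }a\le b,\\ \min(Z,a+d)-\sigma&\text{if }a\ge b.\end{cases}$$
Thus the profile of $Z-\sigma$ is $G(a)$ for $a\le b$ and $G(a+d)-s$ for $a\ge b$. By the choice of $b$, this is $\tilde G$. Applying (7) to both $A$ and $A\cup\{i\}$ shows that it is preserved.

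*Scrap.* Here $G(\infty)=I_t+u_t$, and the preceding construction applies with $d=\infty$ and $s=u_t$. The last constraint in (5) preserves (7). □

The updates (6) do not use the flows. Each profile is described by finitely many measurable functions of the part of the plan already processed. All our random draws can be made by applying quantile functions to fresh uniform seeds. Hence the policies built from these profiles are adapted.

### 3.3 Non-emptiness of the core

**Theorem 1.** *Suppose that $c_t$ is linear for all $t>\tau$. The core is non-empty in each of the following cases:*

*(a) $\tau=1$, and $c_1(x)/x$ is non-increasing on $(0,\infty)$;*

*(b) $\mathcal F_\tau=\mathcal F_1$, and $c_1,\dots,c_\tau$ are concave.*

*Proof.* We prove (a) here and (b) in the Appendix. Given any fractional plan, we keep the stock of the grand coalition distributed as $Z$.

After the lots of period 1, the profile is
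$$G(a)=\min\Big\{a,\sum_kz_k\min(y_k,a)\Big\}.$$
Let $m$ be the largest $a$ with $G(a)=a$. Each lot with $y_k>m$ contributes an atom of mass $z_k$ at $y_k$ to the law of $Z$, and the remaining mass lies at $m$. If $m>0$, the equation $m=\sum_kz_k\min(y_k,m)$ gives
$$\mathrm P(Z=m)=\sum_{y_k\le m}z_ky_k/m. \tag{9}$$
Since $y_kc_1(m)/m\le c_1(y_k)$ whenever $0<y_k\le m$, we get $\mathrm Ec_1(Z)\le\sum_kz_kc_1(y_k)$. The policy orders $Z$ in period 1.

At each demand or scrap, it sells or scraps the amount $\sigma$ of Lemma 2(ii). At each later lot, it raises the stock from $Z$ to $\tilde Z$ by a monotone coupling, which exists by Lemma 2(i). The expected order is then $X_k$.

Every linear cost of this policy has the same mean as in the plan. Lemma 1 now applies with $\beta=1$. □

A single fixed charge incurred after information arrives can make the core empty.

**Example 1.** There are three retailers and two periods, and demand occurs only in period 2. With probability $1/2$, only retailer 1 has a unit demand. Otherwise, only retailers 2 and 3 have unit demands. Let $c_1(x)=x$, and let $c_2(x)=2$ for $x>0$. The penalty is $2$, and all other costs vanish.

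Coalitions $\{1,2\}$ and $\{1,3\}$ pay $1$ by ordering one unit in advance. Coalition $\{2,3\}$ pays $1$ in expectation by waiting. Hence every stable vector has $l(N)\le3/2$. However,
$$C(N)=\min_{y\ge0}\big[y+\min\{1,(1-y)^+\}+\min\{1,(2-y)^+\}\big]=2.$$

## 4 Inventory Games with Concave Ordering Cost in Every Period

### 4.1 A General Result

An unwanted unit can be scrapped at once, or held and scrapped later. Define
$$\bar q_T=q_T,\qquad\bar q_t=\min\{q_t,\;h_t+\mathrm E_\omega[\bar q_{t+1}\mid\mathcal F_t]\}.$$
Suppose that a unit is set aside in period $t$ and scrapped in the first period $t'\ge t$ with $q_{t'}=\bar q_{t'}$. By backward induction, its conditional expected cost is $\bar q_t$.

**Definition 2.** *An instance has disposal ratio at most $\rho$ if, for some constant $c_0\ge0$, almost surely $c_t(x)\ge c_0x$ and $\bar q_t\le\rho c_0$ for all $t$ and $x$.*

Free disposal gives $\rho=0$. For every $\rho\ge0$, the function $-(1+\rho)\ln(1-\beta)-\rho\beta$ increases from $0$ to $\infty$ on $[0,1)$. Thus (1) has a unique root $\beta(\rho)$.

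**Theorem 2.** *If every $c_t$ is concave and the disposal ratio is at most $\rho$, then the $\beta(\rho)$-core is non-empty.*

Write $\beta=\beta(\rho)$ and $\gamma=1-\beta$. Let $U$ be uniform on $[\gamma,1]$ and independent of the variables in Lemma 2. Put $\mu=\mathrm E[1/U]=\beta^{-1}\ln(1/\gamma)$. Equation (1) says that
$$\mu+(\mu-1)\rho=1/\beta. \tag{10}$$
In particular, $1\le\mu\le1/\beta$.

A lot of small weight may move a large atom of $Z$ by a small distance. Following that move would incur a fixed charge far too often. The next lemma shows that division by $U$ removes this difficulty.

**Lemma 3.** *Suppose that a lot of weight $z$ and volume $X>0$ changes $Z$ to $\tilde Z$. If the stock $Y$ is distributed as $Z/U$, then there is a randomized order $\xi\ge0$ such that $Y+\xi$ is distributed as $\tilde Z/U$ and*
$$\mathrm P(\xi>0)\le z/\beta,\qquad\mathrm E\xi=\mu X.$$

*Proof.* Let $\nu$ and $\tilde\nu$ be the laws of $Z/U$ and $\tilde Z/U$. For $a>0$,
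$$\nu(a,\infty)=\frac1\beta\int_\gamma^1\mathrm P(Z>va)\,dv=\frac{G(a)-G(\gamma a)}{\beta a},$$
and the same formula relates $\tilde\nu$ to $\tilde G$.

Let $g(a)=\min(X,za)$, define $m$ by (8), and put $\Delta(a)=\tilde\nu(a,\infty)-\nu(a,\infty)$. For $a>m$ we have
$$\tilde G(a)-G(a)=g(a),\qquad\tilde G(\gamma a)-G(\gamma a)=\min\{g(\gamma a),\;\gamma a-G(\gamma a)\}.$$
Consequently,
$$\beta\Delta(a)=\max\Big\{\frac{g(a)-g(\gamma a)}a,\;\frac{g(a)+G(\gamma a)}a-\gamma\Big\},\qquad a>m. \tag{11}$$

The first term in (11) equals $\int_\gamma^1g'(va)\,dv$, so it is non-negative and non-increasing. The second term is non-increasing because $g$ and $G$ are concave and vanish at zero. Both terms are at most $g(a)/a\le z$, since $G(\gamma a)\le\gamma a$.

It follows that $\tilde\nu-\nu$ is a non-negative measure on $(m,\infty)$, of total mass $\delta\le z/\beta$. Therefore $\nu[0,m]-\tilde\nu[0,m]=\delta$. If $m>0$, then $\tilde Z\ge m$ and hence $\tilde\nu[0,m]=0$. If $m=0$, the interval $[0,m]$ is a single point. In either case $\delta>0$, for otherwise the two laws would coincide, whereas their means differ by $\mu X$.

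Now use the following rule. If $Y>m$, do not order. If $Y\le m$, then with probability $\delta/\nu[0,m]$ order up to a level drawn from the distribution $(\tilde\nu-\nu)/\delta$ on $(m,\infty)$. In both cases above, the resulting stock has law $\tilde\nu$. An order is placed with probability $\delta$, and its mean is the difference $\mu X$ of the two means. □

*Proof of Theorem 2.* Take any fractional plan. The grand coalition keeps a working stock $Y$ distributed as $Z/U$. It also holds units that have been set aside for disposal.

At a lot, it orders as in Lemma 3. The orders of one period are merged, which does not increase their cost because $c_t$ is subadditive.

At a demand or at the scrap, it first draws $(Z,U)$ from their conditional law given $Z/U=Y$. Then $Z$ and $U$ are independent and have the prescribed laws. Let $\sigma$ be as in Lemma 2(ii), and remove $\sigma/U$ units from the working stock. What remains is $(Z-\sigma)/U$, which has the required law. At a demand, $\sigma$ of the removed units are sold and the others are set aside. At the scrap, all of them are scrapped.

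The expected working stock at the end of period $t$ is $\mu I_t$. In particular, it vanishes at the horizon, so the policy is feasible. Expected sales equal $s_i$, so shipping and penalty costs agree with those of the plan. The holding and scrapping costs of the working stock are $\mu\le1/\beta$ times those of the plan.

By (4), the expected amount set aside is
$$(\mu-1)\sum_is_i\le(\mu-1)\sum_kX_k.$$
Each such unit has conditional expected disposal cost at most $\rho c_0$. After taking $\mathrm E_\omega$, this cost is therefore covered by charging $(\mu-1)\rho c_0X_k$ to each lot $k$.

Fix a lot with weight $z$, size $y$ and volume $X>0$. Let $K+\kappa x$ be a supporting line of its ordering cost $c$ at $y$. Then $K\ge c(0)=0$. Also $\kappa\ge c_0$, because $K+\kappa x\ge c(x)\ge c_0x$ for all $x\ge0$. By Lemma 3 and (10), the expected ordering cost of the lot plus its charge is at most
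$$\frac{Kz}\beta+\mu\kappa X+(\mu-1)\rho\kappa X=\frac{Kz+\kappa X}\beta=\frac{z\,c(y)}\beta.$$
Summing and taking $\mathrm E_\omega$, we find that the policy costs at most $1/\beta$ times as much as the plan. Lemma 1 completes the proof. □

### 4.2 Tightness of the Bound

**Theorem 3.** *For every $\rho\ge0$ and every $\beta'>\beta(\rho)$, there is an instance with disposal ratio at most $\rho$ whose $\beta'$-core is empty. It has two periods and finitely many scenarios. Its ordering cost is linear in period 1 and is a fixed charge plus a linear term in period 2.*

*Proof.* Fix positive integers $M,L$ and a small $\epsilon>0$, and put $K=(1+\rho)/\epsilon$. The retailers form groups $N_0,\dots,N_L$ with $|N_i|=M+i$.

There is no demand in period 1, and the scenario is revealed in period 2. Each scenario $i\in\{1,\dots,L\}$ has probability $\epsilon$, and scenario $0$ has probability $1-L\epsilon$. In scenario $i$, the members of $N_i$ have unit demands and all other retailers have none.

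Let $c_1(x)=x$, and let $c_2(x)=K+x$ for $x>0$. The penalty is $K$, the scrapping cost is $\rho$, and holding and shipping are free. Definition 2 holds with $c_0=1$.

We first bound $C(N)$ from below. A shortfall of $w$ units costs at least $K\min(1,w)$. Hence a policy that carries $y$ units into period 2 costs at least
$$y+(1-L\epsilon)\big[\rho(y-M)^++K\min\{1,(M-y)^+\}\big]+(1+\rho)\sum_{i=1}^L\min\{1,(M+i-y)^+\}.$$
Take $\epsilon$ so small that $(1-L\epsilon)K\ge M$. For $y\le M$, the expression is then at least $M+(1+\rho)L$. For $M\le y\le M+L$, it equals $M+(1+\rho)L-\rho L\epsilon(y-M)$. For larger $y$, it is increasing. Thus
$$C(N)\ge M+(1+\rho)L-\rho L^2\epsilon.$$

Next, let $l$ be stable, and let $\pi_i$ be its average over $N_i$. A coalition with one member from each group pays at most $1$, by ordering one unit in advance. Averaging over these coalitions gives $\sum_{i=0}^L\pi_i\le1$. The group $N_i$, for $i\ge1$, can wait until period 2, so $(M+i)\pi_i\le1+\rho+\epsilon(M+i)$. Therefore
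$$l(N)=M\sum_{i=0}^L\pi_i+\sum_{i=1}^Li\pi_i\le M+(1+\rho)\sum_{i=1}^L\frac i{M+i}+L^2\epsilon.$$

As $\epsilon\to0$, the resulting upper bound on $l(N)/C(N)$ tends to
$$1-\frac{(1+\rho)\sum_{i=1}^L1/(M+i)}{1+(1+\rho)L/M}.$$
Now let $M\to\infty$ with $L/M\to\beta/\gamma$. The sum tends to $\ln(1/\gamma)$, and the denominator tends to $(1+\rho\beta)/\gamma$. By (1), the bound tends to $1-\gamma=\beta(\rho)$. □

Since $-\ln(1-\beta)\ge\beta+\beta^2/2$, equation (1) gives $\beta(\rho)\le\sqrt{2/(1+\rho)}$. Hence no positive fraction can be guaranteed without some restriction on disposal costs.

## 5 Inventory Games with Subadditive Ordering Cost

We now assume only that $c_t(x+x')\le c_t(x)+c_t(x')$. This covers truckload tariffs and every cost for which $c_t(x)/x$ is non-increasing.

**Theorem 4.** *With subadditive ordering costs and free disposal, the $\frac12$-core is non-empty. No larger constant is valid, even for one period with deterministic demand.*

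*Proof.* Process a fractional plan in the order of Subsection 3.2. We maintain a finitely supported stock $Y$ and a number $m$ with $0\le m\le Y$. Put $\Psi(a)=\mathrm E\min(Y,m+a)$. We require that $\mathrm EY$ be at least twice the stock of the plan, and that
$$\Psi(d(A))\ge2f(A)\quad\text{for every set $A$ of unprocessed demands.} \tag{12}$$
Initially $Y=m=0$.

*Lot of weight $z$ and size $y$.* Let $B_b$ be the least number of batches of size $y$ that bring $Y$ to at least $b$. Let $B_b^+$ be the least number that bring it strictly above $b$. The function $b\mapsto\mathrm EB_b$ is non-decreasing, left-continuous and unbounded. It vanishes at $m$ and has right limits $\mathrm EB_b^+$. Hence some $\tilde m\ge m$ satisfies $\mathrm EB_{\tilde m}\le2z\le\mathrm EB_{\tilde m}^+$.

Using an independent coin, choose $B$ from these two variables so that $\mathrm EB=2z$. Order $B$ batches and replace $m$ by $\tilde m$. By subadditivity, the lot contributes at most $2z\,c_t(y)$ to the expected cost. Whenever $B\ge1$, we have $Y+(B-1)y\le\tilde m$. Thus, in all cases,
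$$\min(Y+By,\tilde m+a)\ge\min(Y,m+a)+B\min(y,a).$$
So $\Psi(a)$ increases by at least $2z\min(y,a)$, which preserves (12). The mean stock increases by $2zy$.

*Demand of size $d$ with planned sales $s$.* By (12), $2s\le\Psi(d)\le m+d$. Hence $\sigma=(2s-d)^+$ satisfies $\sigma\le m$, and also $\sigma\le s$. Sell $\sigma$ units, and subtract $\sigma$ from both $Y$ and $m$. The lost sales are $d-\sigma\le2(d-s)$.

If $\sigma=0$, nothing changes. Otherwise, the new function is
$$\Psi(a)-\sigma\ge\Psi(a+d)-d-\sigma=\Psi(a+d)-2s.$$
Then (12) for $A$ follows from the previous inequality (12) for $A$ together with this demand.

*Scrap.* Choose $b\ge0$ with $\mathrm E\min(Y,b)=2I_t$. Replace $Y$ by $\min(Y,b)$ and $m$ by $\min(m,b)$. The new function is $\min\{\Psi(a),2I_t\}$, so (5) preserves (12).

The expected stock carried forward is $2I_t$. Every cost is thus at most twice that of the plan, and Lemma 1 applies.

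For tightness, take $c_1(x)=\lceil x\rceil$ and $n\ge2$ retailers, each with demand $1/(n-1)$ and penalty $n-1$. All other costs are zero. Then $C(N)=2$, while any $n-1$ retailers pay at most $1$. Every stable vector therefore has $l(N)\le n/(n-1)$, and we let $n\to\infty$. □

## 6 Computing an Allocation

Our rounding results bound the gap of the relaxation. This allows us to apply the duality argument of Owen [15] and of Chen and Zhang [6].

**Theorem 5.** *Suppose that the data are rational and given on an explicit finite scenario tree. Suppose that, for $x>0$, each $c_t(x)$ is the minimum of a listed set of functions $K+\kappa x$ with $K,\kappa\ge0$. Then one can compute in polynomial time a vector that lies in the $\beta(\rho)$-core whenever the disposal ratio is at most $\rho$. It lies in the core if $c_t$ is linear for all $t>1$.*

*Proof.* At each ordering node, introduce one lot per listed function, with variables $z_k,X_k\ge0$ and cost $K_kz_k+\kappa_kX_k$. At every node, introduce non-negative variables for sales, lost sales $w$, scrap and stock. Impose (4) and (5), with separate flow variables for each scenario.

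For coalition $S$, also require at each node $v$ that
$$s_{jv}+w_{jv}=d_{jv}\mathbf 1[j\in S],\qquad j\in N. \tag{13}$$
Let $P(S)$ be the minimum expected cost. This linear program has polynomial size. The coalition appears only in the right-hand side of (13), and all other constraints are homogeneous.

A policy for $S$ gives a solution of equal cost with all $z_k\in\{0,1\}$. Hence $P(S)\le C(S)$.

Conversely, consider a solution for $N$. Raising its zero weights slightly changes its cost arbitrarily little. It then defines a fractional plan with $y_k=X_k/z_k$ and $z_kc_{t(k)}(y_k)\le K_kz_k+\kappa_kX_k$. The proofs of Theorems 2 and 1(a) apply to every fractional plan. They give $P(N)\ge\beta(\rho)C(N)$ and $P(N)\ge C(N)$, respectively.

Let $\pi_{jv}$ be the multipliers of (13) in an optimal dual solution for $N$, and put $l_j=\sum_v\pi_{jv}d_{jv}$. The dual feasible set does not depend on $S$. Therefore $l(S)\le P(S)\le C(S)$ for all $S$, and $l(N)=P(N)$. □

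## 7 Concluding Remarks

The stability of joint ordering under concave costs depends on when the discounts are offered. If they all precede the arrival of information, the whole cost can be allocated. If they may follow it, the guaranteed fraction is exactly $\beta(\rho)$. The entire loss already occurs with two periods, and a longer horizon adds nothing to it.

Some questions remain open. When $c_t(x)/x$ is non-increasing in every period and disposal is free, Theorems 3 and 4 place the best fraction between $1/2$ and $1-1/e$, but do not determine it. Our proofs also do not cover backlogging, positive lead times or several warehouses.

## Appendix: Proofs

### Proof of Theorem 1(b)

Take a plan constructed in Lemma 1, and consider its lots of positive volume in periods $1,\dots,\tau$. Let $R_k$ be the weighted amount of lot $k$ still in stock at the end of period $\tau$, so that $\sum_kR_k=I_\tau$. Since $\mathcal F_\tau=\mathcal F_1$, these amounts and all flows through period $\tau$ are known in period 1.

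*Step 1: the target stock.* Put $w_k=R_k/z_k$, and let $Z$ have the profile
$$G(a)=\min\Big\{a,\sum_kz_k\min(w_k,a)\Big\}.$$
Its mean is $I_\tau$. It satisfies (7), because lot $k$ sends at most $\min\{R_k,z_kd(A)\}$ to a set $A$ of later demands. The induction of Lemma 2 can therefore be restarted from $G$, and the periods after $\tau$ can be handled without loss, as in part (a).

It remains to end period $\tau$ with a stock distributed as $Z$, at no more than the cost of the plan up to that time.

*Step 2: the target as additional demand.* Let $m$ be the largest $a$ with $G(a)=a$. Cut the positive axis at $m$ and at each $w_k>m$. Regard each bounded interval as an artificial demand $i$ of period $\tau+1$. Its size $d_i$ is the length of the interval. Its fill rate $\phi_i$ is the value of $\mathrm P(Z>a)$ in the interior of the interval. Define
$$f_{ki}=\begin{cases}z_kd_i&\text{if $w_k>m$ and the interval lies below $w_k$},\\ R_kd_i/m&\text{if $0<w_k\le m$ and the interval lies below $m$},\\ 0&\text{otherwise.}\end{cases}$$
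The description of $Z$ around (9), with $w_k$ in place of $y_k$, gives $\sum_kf_{ki}=\phi_id_i$. Also $f_{ki}\le z_kd_i$, and lot $k$ sends exactly $R_k$ to the artificial demands.

For a real demand with $t(i)\le\tau$ and $d_i>0$, keep the original flows and put $\phi_i=s_i/d_i$. From now on, $i$ ranges over these real demands and the artificial ones.

Let $K_k+\kappa_kx$ be the supporting line of $c_{t(k)}$ at $y_k$ whose slope is the right derivative. Define the price
$$e_{ki}=\kappa_k+\sum_{t(k)\le t<t(i)}h_t.$$
The ordering and holding costs of the plan through period $\tau$ are at least
$$\sum_kz_kK_k+\sum_{k,i}e_{ki}f_{ki}. \tag{14}$$
All demands rank their available lots in the same way by price, namely by $\kappa_k-\sum_{t<t(k)}h_t$. We break ties by index.

*Step 3: selecting lots.* Number the lots in time order. Lay out the first $k$ lots on $[0,\infty)$ in order of increasing price, as consecutive intervals whose lengths are their weights. Assign the rest of the half-line to a dummy lot. Let $\theta_k$ be the law of the lot that covers a uniform point of $[0,1]$.

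Inserting lot $k$ shifts other intervals only to the right. Hence it cannot increase the probability of any other lot. We can therefore draw $L_k\sim\theta_k$ successively, with $L_k\in\{L_{k-1},k\}$ and with $L_0$ the dummy. Lot $k$ is ever selected with probability $\theta_k(k)\le z_k$.

For each $t\le\tau+1$, consider the layout and the selected lot after all lots of periods up to $\min(t,\tau)$ have been inserted. Draw $V_t$ uniformly from the part of the selected lot's interval that lies in $[0,1]$. Then $V_t$ is uniform on $[0,1]$. Serve each demand $i$ of period $t$ entirely from the selected lot if $V_t<\phi_i$, and leave it unserved otherwise.

The available lots have total weight at least $\phi_i$, so the dummy is never used. Demand $i$ uses the cheapest $\phi_i$ units of available weight. Since $f_{ki}/d_i\le z_k$ and $\sum_kf_{ki}/d_i=\phi_i$, the expected price paid for it is at most $\sum_ke_{ki}f_{ki}$.

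*Step 4: the policy.* All these draws can be made in period 1. For each lot, order exactly the amount assigned to it. By subadditivity, the expected ordering and holding costs through period $\tau$ are at most (14). Expected real sales equal $s_i$, and nothing is scrapped.

The stock at the end of period $\tau$ is the total length of the artificial demands with $\phi_i>V_{\tau+1}$. This is the length of the set $\{a\ge0:\mathrm P(Z>a)>V_{\tau+1}\}$, which is distributed as $Z$. Together with Step 1, we obtain a policy that costs no more than the plan. Lemma 1 with $\beta=1$ completes the proof. □
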